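# Primal regularity estimates without smooth norms: the role of ℓ₁

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cibulka, Fabian and Ioffe estimated the rate of surjection of a continuous mapping with closed convex domain, acting between Banach spaces $X$ and $Y$, by testing a homogeneous approximation against one functional at a time. They assumed a smooth norm in $Y$ and asked whether their test admits a separable reduction. For bounded approximations we show that it does not, and that the estimate itself can fail. Whenever $Y$ contains $\ell_1$, some Lipschitz mapping from a nonseparable space $\ell_1(\Gamma)$ into $Y$ passes the test and is not open. On the other hand, the estimate holds for bounded approximations if $Y$ is Asplund or if $X$ does not contain $\ell_1$. It holds in all Banach spaces if the approximation has relatively norm compact values, but weak compactness is not enough. For $X=\ell_1(\Gamma)$ and $Y=C[0,1]$ or $L_1[0,1]$, it holds for all bounded approximations exactly when $|\Gamma|$ is below the covering number of the meager ideal. For $|\Gamma|=\aleph_1$ its validity is therefore independent of ZFC.

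**Mathematics Subject Classification.** 49J53, 49J52, 46B20, 03E17.

**Keywords.** Metric regularity, linear openness, strict prederivative, separable reduction, Asplund space, spaces containing $\ell_1$, fragmentability.

## 1. Introduction

A bounded linear operator is open if every unit functional on the target space grows, at a fixed positive speed, along some direction in the domain. It is natural to ask whether the same test works for nonsmooth mappings. The question goes back to Ioffe's work on prederivatives [14], and Cibulka, Fabian and Ioffe [7] gave it the following form.

Let $X$ and $Y$ be Banach spaces, let $D\subset X$ be closed and convex, and let $F:D\to Y$ be continuous. Given $\bar x\in D$ and $\rho>0$, we call a positively homogeneous mapping $\mathcal H:X\rightrightarrows Y$ a *$\rho$-approximation of $F$ at $\bar x$* if there are $\beta\ge0$ and $r>0$ such that, for all $x,x'\in D\cap B(\bar x,r)$ and $y^*\in S_{Y^*}$,

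$$F(x')-F(x)\in\mathcal H(x'-x)+\beta\|x'-x\|B_Y,\tag{1.1}$$

$$\sup_{h\in\operatorname{cone}(D-x)\cap S_X}\ \inf_{w\in\mathcal H(h)}\langle y^*,w\rangle\ge\beta+\rho.\tag{1.2}$$

By [7, Theorem 3.4], the rate of surjection $\operatorname{sur}F(\bar x)$ is then at least $\rho$ in two cases. In the first, the norm of $Y$ is Gâteaux smooth and $\mathcal H$ has relatively compact values. In the second, the norm is Fréchet smooth and $\mathcal H$ has bounded values.

The companion theorem of [7] on compact sets of linear operators needs no smoothness, because it can be reduced to separable spaces. In [7, Section 4] the authors point to the absence of such a reduction for (1.2) as the reason why their Theorem 3.4 is not available in all Banach spaces. They leave open whether a reduction exists.

We show that for bounded approximations the obstacle is real. For every $Y$ containing $\ell_1$ we construct a Lipschitz mapping $F:\ell_1(\Gamma)\to Y$ which has a bounded $1$-approximation and satisfies $\operatorname{sur}F(0)=0$ (Theorem 3.1). The approximation comes from a convex set of uniformly open linear operators.

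We then show that the counterexample needs its main features. The estimate $\operatorname{sur}F(\bar x)\ge\rho$ holds in each of the following cases (Theorems 3.3 and 3.5):

- $\mathcal H$ has relatively norm compact values;
- $\mathcal H$ has bounded values and $Y$ is Asplund;
- $\mathcal H$ is bounded, $Y$ is separable and $\operatorname{dens}X<\operatorname{cov}(\mathcal M)$;
- $\mathcal H$ is bounded and $X$ does not contain $\ell_1$.

The cardinal bound in the third case is optimal. The results also determine exactly which Banach lattices $Y$ admit the estimate for all $X$ and all bounded approximations. They do not classify the non-Asplund targets that contain no copy of $\ell_1$.

Section 2 collects the tools. Section 3 contains the main results, with comments on earlier work placed after the proofs. Section 4 compares the results and shows that the failure cannot occur for bounded convex sets of uniformly invertible operators at interior points.

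### Notation and terminology

All spaces are real and $Y\ne\{0\}$. We write $B_X$ and $S_X$ for the closed unit ball and the unit sphere, $B(x,r)$ for a closed ball, and $\operatorname{cone}S=[0,\infty)S$. "Contains $\ell_1$" refers to an isomorphic copy. The density character of $X$ is $\operatorname{dens}X$.

The mapping $\mathcal H$ is *positively homogeneous* if $\mathcal H(tx)=t\mathcal H(x)$ for $t>0$, and *bounded* if $\mathcal H(B_X)$ is bounded. For $\mathcal T\subset\mathcal L(X,Y)$ we put $\mathcal Th=\{Th:T\in\mathcal T\}$. WOT and SOT denote the weak and strong operator topologies.

The cardinal $\operatorname{cov}(\mathcal M)$ is the least number of nowhere dense sets that cover $\mathbb R$. It lies between $\aleph_1$ and the continuum $\mathfrak c$, and equals $\mathfrak c$ under Martin's axiom [3].

## 2. Regularity

The *rate of surjection* $\operatorname{sur}F(\bar x)$ is the supremum of those $c>0$ for which there is an $\varepsilon>0$ such that

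$$B(F(x),ct)\cap B(F(\bar x),\varepsilon)\subset F(D\cap B(x,t))$$

whenever $x\in D\cap B(\bar x,\varepsilon)$ and $0<t<\varepsilon$. It is zero if no such $c$ exists. We use the following known results.

**Theorem 2.1 (Regularity criterion [11], [7, Theorem 2.3]).** *Suppose that for every $c\in(0,\rho)$ there is a neighborhood $U$ of $\bar x$ such that for all $x\in U\cap D$ and $y\ne F(x)$ some $x'\in D$ satisfies*

$$\|y-F(x')\|<\|y-F(x)\|-c\|x'-x\|.$$

*Then $\operatorname{sur}F(\bar x)\ge\rho$.*

**Theorem 2.2 (Ordering principle [5]).** *Suppose that every increasing sequence in an ordered set has an upper bound. Let $s$ be a bounded nondecreasing real function on this set. Then every element lies below an element above which $s$ is constant.*

**Theorem 2.3.**

(a) *If $Y$ is Asplund, every nonempty weak\* compact set $E\subset Y^*$ has a point at which the identity of $E$ is weak\*-to-norm continuous* [17].

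(b) *If $X$ does not contain $\ell_1$, neither does the Bochner space $L_2(\Omega;X)$ over a probability space* [19, 4].

(c) *A nonempty compact metrizable space is not covered by fewer than $\operatorname{cov}(\mathcal M)$ nowhere dense sets* [3].

(d) *There is a family $\mathcal G\subset\mathbb N^{\mathbb N}$ of cardinality $\operatorname{cov}(\mathcal M)$ such that for every $g\in\mathbb N^{\mathbb N}$ some $a\in\mathcal G$ satisfies $a(n)\ne g(n)$ for all but finitely many $n$* [2], [3, Section 2.4].

We next localize the problem. Let $\mathcal H$ be a $\rho$-approximation of $F$ at $\bar x$, with constants $\beta$ and $r$. Fix $x_0\in D$ with $\|x_0-\bar x\|<r/2$. Take $\delta\in(0,r/2)$ so small that $F$ is bounded on $D\cap B(x_0,\delta)$, and set

$$C=\{h\in B_X:x_0+\delta h\in D\},\qquad f(x)=\frac{F(x_0+\delta x)-F(x_0)}{\delta}\quad(x\in C).$$

The set $C$ is closed and convex and contains $0$. The mapping $f$ is bounded and continuous, $f(0)=0$, and $f$ satisfies (1.1) on all of $C$. In particular, $f$ is Lipschitz if $\mathcal H$ is bounded. For $h\in C$ and $z\in Y^*$ put

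$$W(h)=\Big\{\frac{f(x+th)-f(x)}t:\ 0<t\le1,\ x\in(1-t)C\Big\},\qquad q(z,h)=\inf_{w\in W(h)}\langle z,w\rangle.$$

By (1.1),

$$W(h)\subset\mathcal H(h)+\beta B_Y.\tag{2.1}$$

By Theorem 2.1, the estimate $\operatorname{sur}F(\bar x)\ge\rho$ follows once we show that for every such $x_0$, every $y\ne F(x_0)$ and every $b\in(0,\rho)$ there are $\delta$ and $x\in C$ with

$$\|y-F(x_0+\delta x)\|\le\|y-F(x_0)\|-b\delta.\tag{2.2}$$

The directions supplied by (1.2) may leave $D$ after an arbitrarily short time. The following lemma removes this difficulty.

**Lemma 2.4.** *For every $z\in Y^*$ we have $\sup_{h\in C}q(z,h)\ge\rho\|z\|$.*

*Proof.* We may assume $\|z\|=1$. Let $0<c<c'<\rho$. The function $q(z,\cdot)$ is upper semicontinuous on $C$, being an infimum of continuous functions. It vanishes at $0$ and is bounded above by $\sup_C\|f\|$. Ekeland's variational principle gives $h\in C$ with $q(z,h)\ge c\|h\|$ and

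$$q(z,h')\le q(z,h)+c\|h'-h\|\qquad(h'\in C).$$

Suppose $\|h\|<1$. By (1.2) at $x_0+\delta h$, there is a unit vector $k$ such that $h+\tau k\in C$ for small $\tau>0$ and $\inf\langle z,\mathcal H(k)\rangle\ge\beta+c'$. For $0<t\le1$ and $x\in(1-t)C$, (1.1) gives

$$\langle z,f(x+th+t\tau k)-f(x+th)\rangle\ge c't\tau.$$

Hence $q(z,h+\tau k)\ge q(z,h)+c'\tau$, a contradiction. Thus $\|h\|=1$ and $q(z,h)\ge c$. $\square$

## 3. Main results

### 3.1. Mappings that pass the test and are not open

**Theorem 3.1.** *Let $X=\ell_1(\Gamma)$ and assume one of the following:*

(a) *$Y$ contains $\ell_1$ and $|\Gamma|\ge\max\{\mathfrak c,\operatorname{dens}Y\}$;*

(b) *$Y$ is $C[0,1]$ or $L_1[0,1]$, and $|\Gamma|\ge\operatorname{cov}(\mathcal M)$;*

(c) *$Y$ is the weakly compactly generated space constructed below, with any equivalent norm, and $|\Gamma|\ge\aleph_1$.*

*Then there are a Lipschitz mapping $F:X\to Y$ with $F(0)=0$, a bounded convex WOT-closed set $\mathcal T\subset\mathcal L(X,Y)$, and $e^*\in S_{Y^*}$ such that*

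$$F(x')-F(x)\in\mathcal T(x'-x)\qquad(x,x'\in X),\tag{3.1}$$

$$\sup_{h\in S_X}\inf_{T\in\mathcal T}\langle y^*,Th\rangle\ge1\qquad(y^*\in S_{Y^*}),\tag{3.2}$$

$$|\langle e^*,F(x)\rangle|\le\tfrac12\|F(x)\|\qquad(x\in B_X).\tag{3.3}$$

*In case* (c) *the set $\mathcal T$ is WOT-compact.*

Thus $h\mapsto\mathcal Th$ is a bounded $1$-approximation of $F$ at every point. However, (3.3) shows that $F(B_X)$ contains no nonzero multiple of any vector $y_1$ with $\langle e^*,y_1\rangle>\|y_1\|/2$. Hence $\operatorname{sur}F(0)=0$.

All three cases come from one construction. Each coordinate of $x$ is cut into dyadic layers, and each layer pushes $F(x)$ in its own direction. If $\|x\|\le1$, fewer than $2^j$ coordinates reach the $j$th layer, and so few pushes cannot cancel.

**Lemma 3.2.** *Let $Y_0$ be a proper closed subspace of $Y$. Let $v_\gamma\in B_Y$ for $\gamma\in\Gamma$, and let $(u_{j,\gamma})_{j\ge1,\,\gamma\in\Gamma}$ be a bounded family in $Y_0$. Assume:*

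(i) *for every $y^*\in S_{Y^*}$ and $\varepsilon>0$ there is a $\gamma$ with $\langle y^*,v_\gamma\rangle>1-\varepsilon$ and $|\langle y^*,u_{j,\gamma}\rangle|\le\varepsilon$ for all $j$;*

(ii) *for every finitely supported family $\lambda_{j,\gamma}\ge0$ with at most $2^j$ nonzero terms for each $j$,*

$$\Big\|\sum_{j,\gamma}\lambda_{j,\gamma}u_{j,\gamma}\Big\|\ge\sum_\gamma\max_j\lambda_{j,\gamma}.$$

*Then there are $F$, $\mathcal T$ and $e^*$ as in Theorem 3.1. If each sequence $(u_{j,\gamma})_j$ is weakly null, then $\mathcal T$ is WOT-compact.*

*Proof.* For $t\in\mathbb R$, let $a_j(t)$ be the length of $[0,|t|]\cap(2^{-j},2^{1-j}]$. Then $a_j(0)=0$ and

$$\sum_j|a_j(t')-a_j(t)|\le|t'-t|.\tag{3.4}$$

Define

$$G(x)=\sum_{j,\gamma}a_j(x_\gamma)u_{j,\gamma},\qquad F(x)=\sum_\gamma x_\gamma v_\gamma+12\,G(x).$$

The series converge absolutely. Let $A_\gamma$ be the closed absolutely convex hull of $\{u_{j,\gamma}:j\ge1\}$, and let $(e_\gamma)$ be the unit vector basis of $X$. Put

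$$\mathcal T=\{T\in\mathcal L(X,Y):Te_\gamma\in v_\gamma+12A_\gamma\text{ for all }\gamma\}.$$

This set is bounded, convex and WOT-closed. With the WOT it is homeomorphic to $\prod_\gamma(A_\gamma,\text{weak})$. If the sequences $(u_{j,\gamma})_j$ are weakly null, the factors are weakly compact by Krein's theorem, and so $\mathcal T$ is compact.

By (3.4), $\sum_j(a_j(x'_\gamma)-a_j(x_\gamma))u_{j,\gamma}=(x'_\gamma-x_\gamma)w_\gamma$ for some $w_\gamma\in A_\gamma$. The operator with $Te_\gamma=v_\gamma+12w_\gamma$ proves (3.1), and it follows that $F$ is Lipschitz. For $\gamma$ as in (i), we have $\langle y^*,Te_\gamma\rangle\ge1-13\varepsilon$ for every $T\in\mathcal T$. This gives (3.2).

Now let $\|x\|\le1$. If $a_j(x_\gamma)\ne0$, then $|x_\gamma|>2^{-j}$, which happens for fewer than $2^j$ indices $\gamma$. If $0<|t|\le1$, choose $j\ge1$ with $2^{1-j}\le|t|<2^{2-j}$. Then $a_j(t)=2^{-j}>|t|/4$. Applying (ii) to the layers $j\le J$ and letting $J\to\infty$, we obtain $\|G(x)\|\ge\|x\|/4$. Hence $\|F(x)\|\ge2\|x\|$.

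Finally, let $e^*\in S_{Y^*}$ vanish on $Y_0$. Then $|\langle e^*,F(x)\rangle|\le\|x\|$, and (3.3) follows. $\square$

*Proof of Theorem 3.1.* It suffices to find one index set whose cardinality does not exceed the stated bound. Larger sets are handled by composing with a coordinate projection. Throughout, $V$ is a dense subset of $S_Y$ with $|V|\le\operatorname{dens}Y$.

(a) Put $N_j=2^{j+2}$. Since $Y$ contains $\ell_1$, there is a bounded family $e_{j,i}\in Y$, with $j\ge1$ and $1\le i\le N_j$, such that

$$\Big\|\sum\alpha_{j,i}e_{j,i}\Big\|\ge\sum|\alpha_{j,i}|$$

for all finitely supported scalars. Let $m_j=N_j^{-1}\sum_ie_{j,i}$ and

$$U_j=\{\theta e_{j,i}+(1-\theta)e_{j,i'}-m_j:\ 0\le\theta\le1,\ 1\le i,i'\le N_j\}.$$

Take $\Gamma=V\times\prod_jU_j$, and for $\gamma=(v,(u_j))$ put $v_\gamma=v$ and $u_{j,\gamma}=u_j$. Let $Y_0$ be the closed span of the sets $U_j$. The coefficients of any vector in $Y_0$ sum to zero, so $Y_0\neq Y$.

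Given $y^*$, the number $\langle y^*,m_j\rangle$ lies between two of the numbers $\langle y^*,e_{j,i}\rangle$. Thus $y^*$ vanishes at some point of each $U_j$, and (i) follows.

To prove (ii), fix $j$ and put $\Lambda_j=\sum_\gamma\lambda_{j,\gamma}$. The at most $2^j$ vectors $u_{j,\gamma}$ that occur involve at most $N_j/2$ indices $i,i'$. So at least $N_j/2$ coefficients of $\sum_\gamma\lambda_{j,\gamma}u_{j,\gamma}$ equal $-\Lambda_j/N_j$. All the coefficients sum to zero, so their absolute values sum to at least $\Lambda_j$. Summing over $j$ gives (ii).

(b) Put $p_j=1+1/j$. Both spaces contain $\big(\bigoplus_j\ell_{p_j}\big)_{\ell_1}$. For $C[0,1]$ this follows from universality. For $L_1$ it follows from $L_1\cong(\bigoplus L_1)_{\ell_1}$ and the isometric embedding of $\ell_p$ into $L_1$ for $1<p\le2$ [1]. Hence there are a constant $M$ and vectors $e_{j,i}$, with $i,j\in\mathbb N$, which span a proper closed subspace $Y_0$ and satisfy

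$$2\sum_j\|\alpha_{j,\cdot}\|_{p_j}\le\Big\|\sum_{j,i}\alpha_{j,i}e_{j,i}\Big\|\le M\sum_j\|\alpha_{j,\cdot}\|_{p_j}.\tag{3.5}$$

Put $n_j=j^{j+1}$. We claim that there is a family $\mathcal A\subset\mathbb N^{\mathbb N}$ with $|\mathcal A|\le\operatorname{cov}(\mathcal M)$ and the following property. Whenever the sets $B_j\subset\mathbb N$ are finite and $|B_j|\le n_j$ for large $j$, some $a\in\mathcal A$ satisfies $a(j)\notin B_j$ for all $j$.

To see this, split $\mathbb N$ into intervals $I_j$ of length $n_j$, and fix bijections $\pi_j:\mathbb N^{I_j}\to\mathbb N$. Let $\mathcal A$ consist of all finite modifications of the sequences $(\pi_j(a|_{I_j}))_j$, where $a$ ranges over the family $\mathcal G$ of Theorem 2.3(d). Given $(B_j)$, choose $g\in\mathbb N^{\mathbb N}$ which, for large $j$, agrees with each member of $\pi_j^{-1}(B_j)$ at some point of $I_j$. This is possible because different members can be assigned different points. If $a\in\mathcal G$ eventually differs from $g$, then $\pi_j(a|_{I_j})\notin B_j$ for large $j$. A finite modification proves the claim.

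Take $\Gamma=V\times\mathcal A$, and for $\gamma=(v,a)$ put $v_\gamma=v$ and $u_{j,\gamma}=e_{j,a(j)}$. If $y^*\in S_{Y^*}$, then (3.5) and duality give $\sum_i|\langle y^*,e_{j,i}\rangle|^{j+1}\le M^{j+1}$. So the set

$$B_j=\{i:|\langle y^*,e_{j,i}\rangle|>\varepsilon\}$$

has at most $(M/\varepsilon)^{j+1}$ elements, and the claim yields (i). For a sequence $\alpha$ with at most $2^j$ nonzero terms, Hölder's inequality gives $\|\alpha\|_1\le2^{j/(j+1)}\|\alpha\|_{p_j}\le2\|\alpha\|_{p_j}$. Together with (3.5), this proves (ii).

(c) Let $\Gamma=\omega_1$. Call a finite set $S\subset\mathbb N\times\Gamma$ *admissible* if it has at most one point in each column $\mathbb N\times\{\gamma\}$ and at most $2^j$ points in each row $\{j\}\times\Gamma$. Let $Y_0$ be the completion of $c_{00}(\mathbb N\times\Gamma)$ under the norm

$$\|\alpha\|=\sup_{S\text{ admissible}}\ \sum_{(j,\gamma)\in S}|\alpha_{j,\gamma}|,$$

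and let $Y=\mathbb R\oplus Y_0$.

The unit vectors $e_{j,\gamma}$ in one column are equivalent to the basis of $c_0$, so they form a weakly null sequence. Those in one row are equivalent to the basis of $c_0(\Gamma)$. Consequently, each functional vanishes at all but countably many $e_{j,\gamma}$. Also, $\{0\}\cup\{2^{-j}e_{j,\gamma}\}$ is weakly compact, so $Y$ is weakly compactly generated.

Fix any equivalent norm on $Y$. Since $\operatorname{dens}Y=\aleph_1$, we can let $(v_\gamma)$ list every element of $V$ uncountably many times. Put $u_{j,\gamma}=Me_{j,\gamma}$ with a large constant $M$. Then (i) holds. For (ii), select a largest entry from each nonzero column of $(\lambda_{j,\gamma})$. The selected positions form an admissible set, so (ii) holds if $M$ is large enough. $\square$

The finite-dimensional ingredient in (a) is classical: in $\ell_1^N$ the barycenter of the basis is far from every convex combination of a few basis vectors. The dyadic layers allow this fact to act at all scales within one Lipschitz mapping.

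Weakly compactly generated spaces have equivalent Gâteaux smooth norms [9]. Case (c) therefore shows that the two alternatives of [7, Theorem 3.4] cannot be mixed. A Gâteaux smooth norm is not enough even when $\mathcal H$ is bounded and has weakly compact values.

### 3.2. Estimates obtained by fragmentation

**Theorem 3.3.** *Let $F$ be continuous on its closed convex domain, and let $\mathcal H$ be a $\rho$-approximation of $F$ at $\bar x$. Then $\operatorname{sur}F(\bar x)\ge\rho$ in each of the following cases:*

(a) *$\mathcal H$ has relatively norm compact values;*

(b) *$\mathcal H$ has bounded values and $Y$ is Asplund;*

(c) *$\mathcal H$ is bounded, $Y$ is separable and $\operatorname{dens}X<\operatorname{cov}(\mathcal M)$.*

The next proposition replaces differentiability of the norm. We keep the notation $C$, $f$, $W$, $q$ of Section 2.

**Proposition 3.4.** *Let $K\subset B_{Y^*}$ be nonempty, convex and weak\* compact, and let $c>0$. Suppose that for every nonempty weak\* closed $E\subset K$ there is an $h\in C$ such that $q(\cdot,h)\ge c$ on some nonempty relatively weak\* open subset of $E$. Then for every $y\in Y$ and $b\in(0,c)$ there is an $x\in C$ with*

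$$\max_{z\in K}\langle z,y-f(x)\rangle\le\max_{z\in K}\langle z,y\rangle-b.$$

*Proof.* All topological terms in $Y^*$ refer to the weak\* topology. A *state* is a pair $(s,x)$ with $0\le s\le1$ and $x\in sC$. We say that $(s',x')$ *follows* $(s,x)$ if $s'\ge s$ and $x'-x\in(s'-s)C$. This relation is transitive and implies $\|x'-x\|\le s'-s$.

Let $\varphi:C\to\mathbb R$ be continuous, let $b>0$, and let $(s,x)$ be a state with $s\le S\le1$. Order the states with $s'\le S$ by requiring that one follow the other and that $\varphi(x')+bs'$ not increase. Increasing sequences converge, and their limits are upper bounds. Theorem 2.2 gives a state $(\tilde s,\tilde x)$ following $(s,x)$, with $\tilde s\le S$, such that

$$\varphi(\tilde x)\le\varphi(x)-b(\tilde s-s),\qquad\varphi(x')\ge\varphi(\tilde x)-b(s'-\tilde s)\tag{3.6}$$

for all $(s',x')$ following $(\tilde s,\tilde x)$ with $s'\le S$. We call this *descent with slope $b$ and horizon $S$*.

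For a nonempty closed convex set $Q\subset K$ and a continuous concave function $\psi:Q\to\mathbb R$, put

$$\varphi_\psi(x)=\max_{z\in Q}\big(\psi(z)-\langle z,f(x)\rangle\big),$$

and let $A_\psi(x)$ be the set of maximizers. Call $Q$ an *obstruction* if there are such a $\psi$, a state $(s,x)$, and numbers $S\in(s,1]$ and $b\in(0,c)$ with

$$\varphi_\psi(x')\ge\varphi_\psi(x)-b(s'-s)\tag{3.7}$$

for all $(s',x')$ following $(s,x)$ with $s'\le S$. We shall prove that there are no obstructions. In Steps 1–4, $Q$ is an obstruction with data $(\psi,s,x,S,b)$, and $b'\in(b,c)$ is fixed.

*Step 1. Every closed convex $Q'\subset Q$ which is a relative neighborhood of $A_\psi(x)$ is an obstruction.*

Outside the relative interior of $Q'$ in $Q$, compactness gives $\psi-\langle\cdot,f(x)\rangle\le\varphi_\psi(x)-\eta$ for some $\eta>0$. If $\|f(x')-f(x)\|<\eta/2$, the maximum defining $\varphi_\psi(x')$ is therefore attained in $Q'$. It remains to decrease $S$.

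*Step 2. The function $\psi$ can be perturbed.*

Let $\tilde\psi$ be continuous and concave on $Q$, with $|\tilde\psi-\psi|\le\eta$ and $2\eta<(b'-b)(S-s)$. Suppose that $(s_1,x_1)$ follows $(s,x)$, that $s_1\le S$, and that

$$\varphi_{\tilde\psi}(x_1)\le\varphi_\psi(x)-b'(s_1-s).\tag{3.8}$$

Descend from $(s_1,x_1)$ for $\varphi_{\tilde\psi}$, with slope $b'$ and horizon $S$, to a state $(\tilde s,\tilde x)$. By (3.6)–(3.8),

$$\varphi_\psi(x)-b(\tilde s-s)-\eta\le\varphi_{\tilde\psi}(\tilde x)\le\varphi_\psi(x)-b'(\tilde s-s).\tag{3.9}$$

Hence $\tilde s<S$. Thus $(\tilde\psi,\tilde s,\tilde x,S,b')$ are again obstruction data for $Q$.

*Step 3. Given $y_1,\dots,y_n\in Y$ and $\varepsilon>0$, the set $Q$ contains an obstruction on which each $\langle\cdot,y_i\rangle$ oscillates by less than $\varepsilon$.*

Apply Step 2 with $(s_1,x_1)=(s,x)$ and

$$\tilde\psi(z)=\psi(z)-\theta\sum_i\langle z,y_i\rangle^2,$$

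where $\theta>0$ is small. By strict concavity in these coordinates, each $\langle\cdot,y_i\rangle$ has a constant value $\alpha_i$ on $A_{\tilde\psi}(\tilde x)$. Now apply Step 1 to $\{z\in Q:|\langle z,y_i\rangle-\alpha_i|\le\varepsilon/3\text{ for all }i\}$.

*Step 4. For every $h\in C$ there are an obstruction $Q'\subset Q$ and a $w\in W(h)$ such that $\langle\cdot,w\rangle<c$ on $Q'$.*

For small $t\in(0,S-s]$ put

$$w=\frac{f(x+th)-f(x)}t\in W(h),\qquad\tilde\psi(z)=\psi(z)+t\min\{0,\langle z,w\rangle-b'\}.$$

The function $\tilde\psi$ is concave, and $|\tilde\psi-\psi|\le\|f(x+th)-f(x)\|+ct$, which tends to zero with $t$. For $z\in Q$,

$$\tilde\psi(z)-\langle z,f(x+th)\rangle\le\psi(z)-\langle z,f(x)\rangle-b't.$$

So (3.8) holds for $(s_1,x_1)=(s+t,x+th)$, and Step 2 applies. Since $\tilde s>s$, (3.9) and (3.7) give

$$\varphi_{\tilde\psi}(\tilde x)<\varphi_\psi(x)-b(\tilde s-s)\le\varphi_\psi(\tilde x).\tag{3.10}$$

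Suppose that some $z\in A_{\tilde\psi}(\tilde x)$ satisfies $\langle z,w\rangle>b'$. Then $\tilde\psi=\psi$ near $z$. So $z$ is a local, and hence global, maximizer of the concave function $\psi-\langle\cdot,f(\tilde x)\rangle$ on $Q$. This contradicts (3.10). Therefore $\langle\cdot,w\rangle\le b'$ on $A_{\tilde\psi}(\tilde x)$, and Step 1 applies to

$$Q'=\{z\in Q:\langle z,w\rangle\le(b'+c)/2\}.$$

*Step 5. Conclusion.* Let $E$ be the set of $z\in K$ all of whose neighborhoods contain an obstruction. It is closed.

Every obstruction $Q$ meets $E$. Otherwise, each $z\in Q$ would have a neighborhood

$$V_z=\{z':|\langle z'-z,u\rangle|<1\text{ for all }u\in\Phi_z\},$$

with $\Phi_z\subset Y$ finite, that contains no obstruction. Cover $Q$ by finitely many of the smaller neighborhoods obtained by replacing $1$ with $1/2$. Apply Step 3 to the union of the corresponding sets $\Phi_z$, with $\varepsilon=1/2$. The resulting obstruction lies in one of the sets $V_z$, a contradiction.

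Suppose now that an obstruction exists, so that $E\ne\emptyset$. By assumption there are $h\in C$ and an open set $V$ meeting $E$ such that $q(\cdot,h)\ge c$ on $V\cap E$. The set $V$ contains an obstruction $Q$. Take $Q'\subset Q$ and $w\in W(h)$ from Step 4, and pick $z\in Q'\cap E$. Then

$$c\le q(z,h)\le\langle z,w\rangle<c,$$

which is impossible.

In particular, $K$ is not an obstruction. Take $Q=K$ and $\psi=\langle\cdot,y\rangle$, and descend from $(0,0)$ with slope $b$ and horizon $1$. The descent must end with $\tilde s=1$. The first inequality in (3.6) is then the assertion. $\square$

*Proof of Theorem 3.3.* Fix $x_0$, $y$ and $b$ as in (2.2), and put $y_0=y-F(x_0)$. Choose $c\in(b,\rho)$ and $\varepsilon\in(0,1)$ with $(1-\varepsilon)(\beta+\rho)>\beta+c$. Then also $(1-\varepsilon)\rho>c$. Let

$$K=\{z\in B_{Y^*}:\langle z,y_0\rangle\ge(1-\varepsilon)\|y_0\|\}.$$

Take $\delta$ so small that $\delta\|f(x)\|\le\varepsilon\|y_0\|/2$ on $C$. Every unit functional norming $y_0-\delta f(x)$ then belongs to $K$. Hence

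$$\|y-F(x_0+\delta x)\|=\delta\max_{z\in K}\langle z,\delta^{-1}y_0-f(x)\rangle\qquad(x\in C).$$

So (2.2) follows from Proposition 3.4 once its hypothesis is checked. Let $E\subset K$ be nonempty and weak\* closed. Note that $\|z\|\ge1-\varepsilon$ on $K$.

(a) By (1.2), each $z\in K$ satisfies $\inf\langle z,\mathcal H(h)\rangle>\beta+c$ for some unit vector $h\in\operatorname{cone}(D-x_0)$. Since $\mathcal H(h)$ is relatively compact, this inequality defines a relatively weak\* open subset of $K$. Finitely many such sets, corresponding to $h_1,\dots,h_n$, cover $K$. None of this depends on $\delta$, so we may decrease $\delta$ until all $h_i$ lie in $C$. One of the sets meets $E$, and on it $q(\cdot,h_i)>c$ by (2.1).

(b) Let $z\in E$ be a point as in Theorem 2.3(a). Lemma 2.4 gives $h\in C$ with $q(z,h)>c$. By (2.1), $W(h)$ is bounded, so $q(\cdot,h)$ is norm continuous. Thus $q(\cdot,h)>c$ on a relative weak\* neighborhood of $z$ in $E$.

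(c) Here $f$ is Lipschitz, so $q(z,\cdot)$ is continuous on $C$. Let $C_0$ be dense in $C$ with $|C_0|<\operatorname{cov}(\mathcal M)$. By Lemma 2.4, the weak\* closed sets $\{z\in E:q(z,h)\ge c\}$, $h\in C_0$, cover $E$. Since $Y$ is separable, $E$ is compact and metrizable. By Theorem 2.3(c), one of these sets has nonempty relative interior. $\square$

Parts (a) and (b) contain the two alternatives of [7, Theorem 3.4]. Part (b) cannot be obtained from that theorem by renorming, because some Asplund spaces have no equivalent Gâteaux smooth norm [13]. The quadratic perturbation in Step 3 is a finite version of the standard device used in [7, Lemma 3.11]. Arguing with small relatively open subsets of the dual ball goes back to Namioka and Phelps [17].

Set-valued versions and refinements of the results of [7] appear in [6]. Jaramillo, Lajara and Madiedo [15] obtain openness from pseudo-Jacobians by assuming a chain rule for composition with the norm. No such rule is assumed here.

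### 3.3. Domains that do not contain $\ell_1$

**Theorem 3.5.** *Suppose that $X$ does not contain $\ell_1$, and let $Y$ be any Banach space. If $F$ is continuous on its closed convex domain and has a bounded $\rho$-approximation at $\bar x$, then $\operatorname{sur}F(\bar x)\ge\rho$.*

The idea is to take random steps that move the mean value of $f$ in a prescribed direction. If the random position cannot be kept near its barycenter, the steps generate a copy of $\ell_1$.

*Proof.* We prove that $\rho B_Y\subset\overline{f(C)}$. This implies (2.2): choose $\delta$ with $\rho\delta\le\|y-F(x_0)\|$, and approximate $\rho(y-F(x_0))/\|y-F(x_0)\|$ to within $\rho-b$ by a value of $f$.

Fix $e\in\rho B_Y$ and $\theta\in(0,1)$. A *state* now means a pair $(s,\mu)$, where $0\le s\le1$ and $\mu$ is a Radon probability measure on $sC$. Put

$$\bar\mu=\int x\,d\mu,\qquad m(\mu)=\int f\,d\mu,\qquad v(\mu)=\int\|x-\bar\mu\|\,d\mu.$$

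Write $(s,\mu)\preceq(s',\mu')$ if $s\le s'$, if $\mu'=\mu*\nu$ for a Radon probability measure $\nu$ on $(s'-s)C$, and if

$$\|m(\mu')-m(\mu)-(s'-s)e\|\le\theta(s'-s).$$

For $\lambda>0$, write $\preceq_\lambda$ if in addition $v(\mu')-v(\mu)\le\lambda(s'-s)$. Both relations are partial orders. We need two observations.

*First, every state lies $\preceq_\lambda$-below a $\preceq_\lambda$-maximal state.* Realize an increasing sequence $(s_n,\mu_n)$ as the laws of the partial sums of a series of independent random vectors, with increments in $(s_{n+1}-s_n)C$. The series converges uniformly, and its tails lie in $(\lim_k s_k-s_n)C$. Since $m(\mu_n)$ and $v(\mu_n)$ converge to the corresponding quantities for the sum, its law gives an upper bound. Theorem 2.2 now applies.

*Second, if $0<t\le1-s$, there is a state $(s+t,\mu')\succeq(s,\mu)$ with $v(\mu')\le v(\mu)+2t$.* Consider the vectors

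$$w_h=t^{-1}\int\big(f(x+th)-f(x)\big)\,d\mu(x),\qquad h\in C.$$

They satisfy $\langle z,w_h\rangle\ge q(z,h)$ for every $z\in Y^*$. By Lemma 2.4 and the separation theorem, their closed convex hull contains $\rho B_Y$. Choose a convex combination $\sum\alpha_iw_{h_i}$ within $\theta$ of $e$. Let $\nu$ give mass $\alpha_i$ to $th_i$, and put $\mu'=\mu*\nu$.

Now let $(s_0,\mu_0)$ be $\preceq_\theta$-maximal above the state with $s=0$. If $s_0=1$, then $\bar\mu_0\in C$ and

$$\|f(\bar\mu_0)-e\|\le(\operatorname{Lip}f)\,v(\mu_0)+\|m(\mu_0)-e\|\le(\operatorname{Lip}f+1)\theta.$$

Since $\theta$ is arbitrary, it remains to exclude $s_0<1$.

Assume $s_0<1$ and put $\theta_n=\theta(1+2^{-n})/2$. Suppose that $(s_n,\mu_n)$ is $\preceq_{\theta_n}$-maximal and $s_n<1$. Take a step of small length $t$ by the second observation. Then pass to a $\preceq_{\theta_{n+1}}$-maximal state $(s_{n+1},\mu_{n+1})$ by the first. With $\sigma_{n+1}=s_{n+1}-s_n>0$, the maximality of $(s_n,\mu_n)$ gives

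$$\theta_n\sigma_{n+1}<v(\mu_{n+1})-v(\mu_n)\le2t+\theta_{n+1}\sigma_{n+1}.$$

Thus $\sigma_{n+1}\le2t/(\theta_n-\theta_{n+1})$. Choosing $t$ small, we continue indefinitely with $s_n<1$ and

$$v(\mu_n)-v(\mu_{n-1})\ge\frac{\theta\sigma_n}2,\qquad\sigma_{n+1}\le\frac{\theta\sigma_n}{32}\qquad(n\ge1).\tag{3.11}$$

Take independent mean-zero random vectors $\zeta_0,\zeta_1,\dots$ such that $Z_n=\zeta_0+\dots+\zeta_n$ has the law of $x-\bar\mu_n$ under $\mu_n$, and $\|\zeta_n\|\le2\sigma_n$ for $n\ge1$. Let $Z=\lim Z_n$, and let $\|\cdot\|_1$ be the norm of $L_1(\Omega;X)$. Then $\|Z_n\|_1=v(\mu_n)$, and $\|Z-Z_n\|_1\le\theta\sigma_n/8$ for $n\ge1$.

Let $\Lambda$ be a unit functional on $L_1(\Omega;X)$ with $\Lambda(Z)=\|Z\|_1$. By (3.11),

$$\begin{aligned}\Lambda(\zeta_n)&=\Lambda(Z)-\Lambda(Z_{n-1})-\Lambda(Z-Z_n)\\&\ge\|Z_n\|_1-\|Z_{n-1}\|_1-2\|Z-Z_n\|_1\ge\theta\sigma_n/4.\end{aligned}$$

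Put $\eta_n=\zeta_n/\sigma_n$ for $n\ge1$. These vectors are independent and have mean zero. By Jensen's inequality, deleting terms from $\sum\alpha_n\eta_n$ does not increase its $L_1$ norm. Keep only the positive or only the negative coefficients, whichever have the larger total absolute value, and apply $\Lambda$. We obtain

$$\frac\theta8\sum|\alpha_n|\le\Big\|\sum\alpha_n\eta_n\Big\|_1\le\Big\|\sum\alpha_n\eta_n\Big\|_{L_2(\Omega;X)}\le2\sum|\alpha_n|.$$

Thus $L_2(\Omega;X)$ contains $\ell_1$, contrary to Theorem 2.3(b). $\square$

Replacing a convex combination by a random choice is the idea of Maurey's empirical method [20]. The closest earlier regularity result known to us that restricts only the domain space is the theorem of Fabian and Preiss [11], extended to constrained mappings in [7, Theorem 3.8]. It assumes that $X$ is reflexive and that the approximation comes from a convex set of operators.

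### 3.4. Consequences

Say that the pair $(X,Y)$ *admits the estimate* if $\operatorname{sur}F(\bar x)\ge\rho$ whenever $F$ is continuous on a closed convex domain and has a bounded $\rho$-approximation at $\bar x$.

**Corollary 3.6.**

(a) *Let $Y$ be a Banach lattice or a weakly sequentially complete space. Then $(X,Y)$ admits the estimate for every $X$ if and only if $Y$ does not contain $\ell_1$.*

(b) *Let $Y$ be $C[0,1]$ or $L_1[0,1]$. Then $(\ell_1(\Gamma),Y)$ admits the estimate if and only if $|\Gamma|<\operatorname{cov}(\mathcal M)$. For $|\Gamma|=\aleph_1$ this is independent of ZFC.*

*Proof.* A Banach lattice without $\ell_1$ is Asplund [16, Section 5.4]. A weakly sequentially complete space without $\ell_1$ is reflexive by Rosenthal's theorem [1]. So (a) follows from Theorems 3.1(a) and 3.3(b).

The equivalence in (b) combines Theorems 3.1(b) and 3.3(c). The inequality $\aleph_1<\operatorname{cov}(\mathcal M)$ fails under the continuum hypothesis, and holds under Martin's axiom with $\mathfrak c>\aleph_1$. $\square$

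Metric regularity itself is separably reducible [10]. The next corollary shows that condition (1.2) is not, which answers the question in [7, Section 4] for bounded approximations.

**Corollary 3.7.** *Let $F$ and $e^*$ be as in Theorem 3.1, and let $\langle e^*,y_1\rangle>\|y_1\|/2$. Let $X_1\subset X$ and $Y_1\subset Y$ be closed separable subspaces with $F(X_1)\subset Y_1$ and $y_1\in Y_1$. Then $F:X_1\to Y_1$ has no bounded $\rho$-approximation at $0$ for any $\rho>0$.*

*Proof.* Otherwise Theorem 3.3(c) would make $F(B_{X_1})$ a neighborhood of $0$ in $Y_1$, contrary to (3.3). $\square$

For sets of operators, Páles [18] and the authors of [7] use norm compactness or the measure of noncompactness. We can now compare the two weaker operator topologies.

**Corollary 3.8.** *Let $\bar x$ be an interior point of $D$, and let $\mathcal T\subset\mathcal L(X,Y)$ be convex and WOT-compact. Suppose that* (1.1) *holds with $\mathcal H(h)=\mathcal Th$ and that $T(B_X)\supset(\beta+\rho)B_Y$ for all $T\in\mathcal T$. Then $\operatorname{sur}F(\bar x)\ge\rho$ if $\mathcal T$ is SOT-compact, if $Y$ is Asplund, or if $X$ does not contain $\ell_1$. Without an additional assumption, $\operatorname{sur}F(\bar x)$ may be zero.*

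*Proof.* The set $\mathcal T$ is bounded by the uniform boundedness principle. For $y^*\in S_{Y^*}$, the set $\{T^*y^*:T\in\mathcal T\}$ is convex and weak\* compact. It misses $cB_{X^*}$ for every $c\in(0,\beta+\rho)$. Separating these two sets gives (1.2) near $\bar x$, as in [7, Proposition 3.7]. Now apply Theorems 3.3(a), 3.3(b) and 3.5.

For the last assertion use Theorem 3.1(c). By (3.2), every $T\in\mathcal T$ satisfies $\|T^*y^*\|\ge\|y^*\|$, so $T(B_X)$ contains the open unit ball of $Y$. $\square$

## 4. Concluding remarks and comparison of the results

The mappings of Theorem 3.1 are regular from the point of view of every Asplund quotient of $Y$. If $P$ is such a quotient map, then $h\mapsto P\mathcal Th$ is a bounded $1$-approximation of $PF$. Theorem 3.3(b) therefore gives $\operatorname{sur}(PF)\ge1$ everywhere. In particular, no finite family of functionals detects the failure of openness.

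The failure also occurs for $X=Y=\ell_1(\mathfrak c)$. It occurs for $X=Y=\ell_\infty$ if the domain is taken to be a subspace isometric to $\ell_1(\mathfrak c)$.

It is essential that the operators in Theorem 3.1 have kernels. For invertible operators, the classical method of continuity yields Clarke's inverse function theorem [8] in all Banach spaces. At interior points, this replaces the compactness assumption of [7, Theorem 3.12] by boundedness.

**Proposition 4.1.** *Let $U\subset X$ be an open ball, let $F:U\to Y$, and let $\beta\ge0$ and $\rho>0$. Let $\mathcal T\subset\mathcal L(X,Y)$ be a bounded convex set of invertible operators with $\|T^{-1}\|\le(\beta+\rho)^{-1}$. Suppose that* (1.1) *holds on $U$ with $\mathcal H(h)=\mathcal Th$. Then $F$ is injective, $F(U)$ is open, and $F^{-1}$ is $\rho^{-1}$-Lipschitz.*

*Proof.* Fix $T_0\in\mathcal T$ and put $F_t=(1-t)T_0+tF$ for $0\le t\le1$. By the convexity of $\mathcal T$,

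$$\|F_t(x')-F_t(x)\|\ge\rho\|x'-x\|\qquad(x,x'\in U).$$

Hence, if $F_t$ is an open mapping, then $\operatorname{sur}F_t\ge\rho$ throughout $U$. Milyutin's theorem [7, Theorem 2.2] says that adding a Lipschitz mapping lowers the rate of surjection by at most its Lipschitz constant. So $F_{t'}$ is open whenever $|t'-t|\operatorname{Lip}(F-T_0)<\rho$. Since $F_0$ is open, finitely many steps show that $F_1=F$ is open. $\square$

Three questions remain open here. First, we have not classified the non-Asplund spaces $Y$ without $\ell_1$, a class that includes the James tree space [12]. Second, Theorems 3.3(c) and 3.5 assume that $\mathcal H$ is bounded, and we do not know whether bounded values suffice. Third, for a general separable $Y$ containing $\ell_1$, including $\ell_1$ itself, we know only that the least density of a space $X$ for which the estimate fails lies between $\operatorname{cov}(\mathcal M)$ and $\mathfrak c$.
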